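# Forced Termination under Large Delay Budgets in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time secondary session is forced to terminate when its accumulated delay exceeds a budget $D$. We determine how fast the least achievable termination rate decays with $D$ when $N$ sessions of geometric length share $J$ independent Markov ON/OFF channels. The optimal exponent is the smallest of $N$ explicit roots, one for each group size, and largest-delay-first (LDF) allocation attains it. If only one group size attains the minimum, LDF is optimal up to a factor independent of $D$. For long sessions the bottleneck is the group of all $N$ sessions, and the exponent is asymptotically $N$ times that of random allocation. We also find the leading constant in the iterated limit of large budgets, long sessions and rare channel shortages, with $J\ge N\ge2$. Among non-idling policies, the optimal constant for the fraction of terminated sessions is $\prod_{j=1}^{N-1}(1-j/N)^{-N/j}$. In this limit a simple reserve policy attains the optimum, while LDF terminates $N$ times as many sessions.

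**Index Terms:** Channel allocation, accumulated delay, forced termination, large deviations, water-filling.

## I. Introduction

A secondary session stalls whenever primary users leave it without a channel, and it can tolerate only a limited total stall time. An operator who promises a small termination probability needs to know how large this tolerance must be. In this paper, we ask how much reliability a large delay budget can buy, and which allocation policy delivers it.

Wang, Huang and Zhao [1] formulated admission control and channel allocation for such sessions as a Markov decision process. They proposed threshold admission with LDF allocation, and compared LDF with random allocation by simulation. They did not study how the termination rate depends on the budget.

Decay exponents are well understood for packet queues. Stolyar and Ramanan [2] proved the large deviations optimality of largest-weighted-delay-first scheduling. Ying *et al.* [3] and Venkataramanan and Lin [4] studied overflow exponents over wireless channels, and the idea of minimizing over the size of an overloaded group appears in [3]. Leading constants are harder to optimize. For the M/G/1 queue, Grosof *et al.* [5] improved on the constant of first-come first-served, and Yu and Scully [6] found the optimal one by relating it to an exponential cost. We use a reduction in the same spirit.

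These results do not cover accumulated delay, which service does not drain. It disappears only when a session leaves, so a termination depends jointly on bad channels and long sessions. We obtain three main results.

- For all parameters, we find the optimal exponent and show that LDF attains it. If the bottleneck group size is unique, we obtain the exact order (Proposition 2).
- For long sessions, LDF pools the budgets of all users. Its exponent is asymptotically $N$ times that of random allocation (Proposition 3).
- When channel shortages are also rare, we find the optimal constant and a policy that attains it. The constant of LDF is $N$ times larger (Proposition 5).

Sections II and III give the model and define the exponents. Section IV studies the decay rate, Section V studies the constant, and Section VI concludes. Supporting lemmas are in the Appendix.

## II. System Model

We use the model of [1]. Time is slotted, and there are $J$ independent channels. Each switches from ON to OFF with probability $p$ and from OFF to ON with probability $q$, where $0<p,q<1$. The number $M_t$ of ON channels is a Markov chain with a strictly positive transition matrix. Let $M\sim\mathrm{Bin}(J,q/(p+q))$ have its stationary law, and put
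$$s_k=E[\min(k,M)].$$

After observing $M_t$, the operator serves at most $M_t$ users. Each served user tosses an independent coin and *completes* its session on heads, which has probability $P_f\in(0,1)$. We write $\alpha=1-P_f$. An unserved user *stalls*, and its delay grows by one. A user who stalls with delay $D$ is *terminated*.

Under threshold admission, departing users are replaced by new users with zero delay, so every slot begins with $N$ users. All delays are initially zero. A policy may use the whole past, and it is *non-idling*, meaning that it serves $\min(N,M_t)$ users. Only Propositions 1 and 4 allow idling and other admission rules.

LDF serves the users with the largest delays. Random allocation serves a uniformly chosen subset.

## III. Problem Formulation

### A. The Objective Function

Let $\lambda$ be the long-run expected number of terminations per slot. In [1], the operator earns $R_c$ per completion and $R_t$ per user per slot, and pays $C_q$ per termination. The average revenue is therefore
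$$R_cP_fs_N+R_tN-C_q\lambda,$$
and the allocation problem is to minimize $\lambda$. The minimum $\lambda^*$ is attained by a stationary policy, since the state and control spaces are finite [7].

### B. The Group Exponents

**Definition 1 (Trial).** Let $(\omega_t)$ be a finite Markov chain with a strictly positive transition matrix $Q$. Let $c(\omega)\in\{0,1,\dots\}$ and $g(\omega)\in[0,1]$, with neither function identically zero. In slot $t$, a *trial* tosses $c(\omega_t)$ coins with head probability $P_f$. It dies if a head appears, and otherwise it adds $g(\omega_t)$ to its *gain*. Its *exponent* is the unique $\theta>0$ for which $\mathrm{diag}(\alpha^{c}e^{\theta g})\,Q$ has spectral radius one.

The exponent exists because the spectral radius is below one at $\theta=0$ and increases strictly and continuously to infinity.

**Definition 2 (Group Exponents).** The *$k$-trial* has $\omega_t=M_t$, $c(m)=\min(k,m)$ and $g(m)=(1-m/k)^+$. Its exponent is $\theta_k$, and
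$$\theta^*=\min_{1\le k\le N}\theta_k .$$

The gain of the $k$-trial is the average delay that $k$ users with top priority accumulate before one of them completes.

As an example, take $J=5$, $p=q=1/2$ and $P_f=0.01$, which are values simulated in [1]. The slots are then independent. For $N=5$ we have $(\alpha+e^{\theta_5/5})/2=1$, so $\theta_5=5\log1.01$, and direct evaluation shows that the other four exponents are larger.

The whole population is not always the bottleneck. For the same channels,
$$e^{\theta_1}+31\alpha=32,\qquad e^{\theta_2}+5\alpha e^{\theta_2/2}+26\alpha^2=32,$$
which gives $\theta_1<\theta_2$ when $P_f=0.9$.

## IV. Analysis of the Decay Rate

In this section, $c_0$ and $C$ denote positive constants that may change from line to line. They never depend on $D$, on the horizon $T$, or on the policy.

**Proposition 1.** *Consider any admission and allocation policy. Let $T_k$ be the expected number of slots, among the first $T$, that have at least $k$ users. The expected number of terminations in the first $T$ slots is at least $c_0T_ke^{-\theta_kD}-1$.*

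*Proof.* In a slot with at least $k$ users, mark $k$ of them and start a $k$-trial. At most $\min(k,M_t)$ marked users are served in slot $t$. Use their coins for the trial, adding dummy coins if needed. Stop when the trial dies or its gain reaches $D+1$.

In the second case some marked user has been terminated. Otherwise all $k$ would still be present after at least $k(D+1)$ stalls in total. By Lemma 1, this case has conditional probability at least $c_0e^{-\theta_kD}$.

Start the next trial in the next slot that has at least $k$ users. The trials are disjoint, cover all such slots, and have bounded conditional mean length. Hence at least $T_k/C$ of them start before $T$ in expectation, and at most one is unfinished at $T$. ∎

For the upper bound we use the *free system*, which runs LDF and never terminates anyone. Let $X_1\ge\dots\ge X_N$ be its delays at the start of a slot, and put $X_{N+1}=0$ and $S_k=X_1+\dots+X_k$. For $1\le k\le N$, define
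$$Y_k=\frac{S_k}{k},\qquad Z_k=\frac{S_{k-1}+X_{k+1}}{k},$$
and set $Y_{N+1}=0$. Let $P_T$ and $E_T$ refer to a slot chosen uniformly from $\{0,\dots,T-1\}$.

**Proposition 2.** *For every $\theta\in(0,\theta^*)$,*
$$c_0e^{-\theta^*D}\le\lambda^*\le\lambda_{\rm LDF}\le C_\theta e^{-\theta D}.$$
*If exactly one $k\le N$ has $\theta_k=\theta^*$, then both $\lambda^*$ and $\lambda_{\rm LDF}$ are $\Theta(e^{-\theta^*D})$.*

*Proof.* The lower bound follows from Proposition 1.

Attach the coins to the ranks $1,\dots,N$, and run LDF and the free system on the same channels and coins. The update in each slot preserves the coordinatewise order of sorted vectors, and a termination only lowers a coordinate. Thus the free system dominates, and
$$\lambda_{\rm LDF}\le N\sup_TP_T(X_1\ge D).\tag{1}$$

For $\theta>0$, write $\|V\|=\sup_{v\in\mathbb R}e^{\theta v}P_T(V\ge v)$. This is finite for all our variables, since delays are at most $T$. By (1), it suffices to bound $\|Y_1\|$ uniformly in $T$.

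Fix $d>0$. If $Z_k\ge v$ and $X_1<v+d$, then $Y_{k+1}\ge X_{k+1}\ge v-Nd$. For $\theta<\theta_k$, Lemma 2 therefore gives
$$\|Y_k\|\le C\|Z_k\|\le C\big(e^{-\theta d}\|Y_1\|+e^{\theta Nd}\|Y_{k+1}\|\big),$$
with $C$ independent of $d$. If $\|Y_1\|\le C'\|Y_k\|$, we can take $d$ large and absorb the first term, which yields $\|Y_1\|\le C''\|Y_{k+1}\|$. By induction, for $K\le N+1$,
$$\|Y_1\|\le C\|Y_K\|\quad\text{whenever }\theta<\theta_k\text{ for all }k<K.\tag{2}$$
Since $\|Y_{N+1}\|=1$, this proves the upper bound for every $\theta<\theta^*$.

Now let $K$ be the unique minimizer and take $\theta=\theta^*$. By (2) and Lemma 2,
$$\|Y_1\|\le C\,E_T\big[e^{\theta^*Z_K}\big].\tag{3}$$
To bound the right side, define
$$u_k=\inf\{u>0:\ \sup_TE_T[e^{S_k/u}]<\infty\},\qquad 0\le k\le N+1.$$
The bound already proved gives $u_k\le k/\theta^*$ and $u_{N+1}=u_N<(N+1)/\theta^*$.

We have $kZ_k\le(S_{k-1}+S_{k+1})/2$. By Hölder's inequality, $E_T[e^{kZ_k/u}]$ is bounded in $T$ whenever $u>(u_{k-1}+u_{k+1})/2$. Integrating the tail bound of Lemma 2 then gives
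$$u_k\le\max\Big\{\frac{k}{\theta_k},\ \frac{u_{k-1}+u_{k+1}}2\Big\},\qquad 1\le k\le N.$$
Downward induction shows that $u_k<k/\theta^*$ for every $k>K$. Hence $(u_{K-1}+u_{K+1})/2<K/\theta^*$, so the right side of (3) is bounded. ∎

We next identify the bottleneck for long sessions.

**Proposition 3.** *Fix $J,N,p,q$. For all sufficiently small $P_f$ we have $\theta_1>\dots>\theta_N$, so that $\lambda^*$ and $\lambda_{\rm LDF}$ are $\Theta(e^{-\theta_ND})$. Random allocation has termination rate $\Theta(e^{-\theta_{\rm rand}D})$ for some $\theta_{\rm rand}>0$. As $P_f\to0$,*
$$\frac{\theta_{\rm rand}}{P_f}\to\frac{s_N}{N-s_N},\qquad\frac{\theta_N}{\theta_{\rm rand}}\to N.$$

*Proof.* Lemma 1 gives $\theta_k/P_f\to(1/s_k-1/k)^{-1}$. These limits decrease strictly in $k$ by Lemma 3, and the last one is $Ns_N/(N-s_N)$.

Under random allocation, let $\sigma_t$ indicate that a given user is served. The pair $(M_t,\sigma_t)$ is a Markov chain with a strictly positive transition matrix on its possible values. The user is terminated exactly when the trial with $c=\sigma$ and $g=1-\sigma$ reaches gain $D+1$. The admission rate lies between $P_fs_N$ and $N$, so Lemma 1 gives the remaining claims. ∎

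Thus, for long sessions and a very small target termination rate, random allocation needs about $N$ times the budget that LDF needs.

When revenue comes only from completions, dynamic admission cannot improve the order of the loss.

**Proposition 4.** *Let $R_t=0$ and $R_c,C_q>0$, and suppose that $\theta^*=\min_{k\le J}\theta_k$ has a unique minimizer. The maximum average revenue over all admission and allocation policies is $R_cP_fE[M]-\Theta(e^{-\theta^*D})$. The threshold $N=J$ with LDF attains this order.*

*Proof.* The shortfall from $R_cP_fE[M]$ equals $C_q\lambda$ plus $R_cP_f$ times the mean number of unused ON channels. The threshold $J$ leaves no channel unused, so Proposition 2 gives the upper bound on the shortfall.

For any policy, a slot with $M_t=J$ and fewer than $J$ users leaves a channel unused. If $T_J<TP(M=J)/2$, the shortfall over $T$ slots is therefore at least $c_0T-C$. Otherwise Proposition 1 applies to the minimizing $k$, with $T_k\ge T_J\ge TP(M=J)/2$. ∎

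## V. Reserve Control and the Optimal Constant

### A. Reserve Control Policy

Let $J\ge N\ge2$. Call a slot *full* if $M_t\ge N$, *shallow* if $M_t=N-1$, and *deep* if $M_t\le N-2$. Let $a_0,a_1,a_2$ be the stationary probabilities of these three types.

LDF equalizes delays. This postpones the first termination, but it brings all users to their budgets together. The following policy stops equalizing shortly before that point.

**Definition 3 (Reserve Policy).** Let $y=\lceil\sqrt{a_1a_2}/P_f\rceil$. At the start of a slot, if nobody is protected and some delay is at least $D-y$, the $N-1$ users with the largest delays become *protected*. They remain protected until they leave. Channels go to protected users first, and within each class to larger delays first.

A protected user stalls only in deep slots. We write $\lambda_{\rm res}$ for the termination rate of this policy.

### B. Sharp Termination Rates

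Define
$$\Phi_N=\prod_{j=1}^{N-1}\Big(1-\frac jN\Big)^{-N/j},\qquad\Lambda=NP_f\,\Phi_N\,e^{-\theta_ND}.$$
For example, $\Phi_2=4$ and $\Phi_3\approx17.54$. In the regime below, $NP_f$ is asymptotically the admission rate.

**Proposition 5.** *Fix $N\ge2$ and $\varepsilon>0$. There are positive thresholds $B$, $P_0(J,p,q)$ and $D_0(J,p,q,P_f)$ with the following property. If $J\ge N$, $Jq/p\ge B$, $P_f\le P_0$ and $D\ge D_0$, then*
$$\frac{\lambda^*}{\Lambda},\qquad\frac{\lambda_{\rm res}}{\Lambda},\qquad\frac{\lambda_{\rm LDF}}{N\Lambda}$$
*all lie in $[1-\varepsilon,1+\varepsilon]$.*

The condition on $Jq/p$ covers many channels with any fixed $p$ and $q$. It also covers $J=N$ channels that are rarely OFF.

*Proof.* Here and in Appendix B, $o(1)$ refers to any sequence of systems with $N$ fixed, $J\ge N$, $Jq/p\to\infty$, $P_f\le P_0$ and $D\ge D_0$. We tighten $P_0$ and $D_0$ finitely many times. An error is thus $o(1)$ if it vanishes as $D\to\infty$, or as $P_f\to0$ for fixed channels.

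For $1\le i\le N$,
$$\frac{P(M=i-1)}{P(M=i)}=\frac{ip}{(J-i+1)q}\le\frac{N^2p}{Jq}.$$
Hence $a_0\to1$ and $r:=\sqrt{a_2/a_1}\to0$.

Write $\theta=\theta_N$. Let $\eta$ be the exponent of the *deep trial*, which tosses one coin in each full slot and gains one in each deep slot. Let $\kappa$ be the larger of the constants that Lemma 1 gives for the $N$-trial and the deep trial. Since $E[(1-M/N)^+]\ge a_1/N$, that lemma yields
$$\kappa\to1,\qquad\theta\le\theta y\le(1+o(1))N^2r\to0,\qquad\eta y=(1+o(1))\frac{a_0}{r}\to\infty.\tag{4}$$

A *cycle* ends with each slot in which $M_t=J$ and all $N$ users complete. The free system, the reserve policy and every stationary policy regenerate at these times. The cycle length $L$ has the same law under all of them. Its residual length from any state has a geometric tail that does not depend on $D$.

Consider one cycle of the free system. Let $\tau$ be the first slot that starts with $X_1\ge D-y$, and let $\tau_j$ be the first slot that starts with $X_N\ge D-jy$. These times are infinite if the cycle has no such slot. Put
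$$\Gamma=\{\tau_2<\infty,\ \tau_2\le\tau\},\qquad\rho=P(\Gamma)/E[L].$$
Lemma 4 shows that
$$\lambda_{\rm res}\le(1+o(1))\rho,\qquad\lambda_{\rm LDF}=(N+o(1))\rho.\tag{5}$$

Next, let an *epoch* end with each slot that contains a completion. Under any non-idling policy, an epoch is the life of an $N$-trial. Epochs occur at rate
$$\nu=E[1-\alpha^{\min(N,M)}]=(1+o(1))NP_f.$$
Give the users $N$ numbered seats, with each new user taking a vacated seat. Let $x\in\mathbb R_+^N$ be $\theta$ times the vector of delays at the start of an epoch in steady state, and put
$$F(x)=\exp\Big(\frac1N\sum_ix_i\Big).$$

An epoch contains a termination if its initial average delay plus its gain reaches $D+1$. For an optimal stationary policy, Lemma 1 gives
$$\lambda^*\ge\nu\kappa^{-1}e^{-\theta(D+2)}\,E_{\rm opt}[F(x)].$$
In the free system, $\Gamma$ requires an epoch in which the average delay is at least $D-2y$ at the start of some slot. Hence
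$$\rho\le\nu\kappa\,e^{-\theta(D-2y)}\,E_{\rm free}[F(x)].$$

By Lemma 6, $\liminf E_{\rm opt}[F(x)]\ge\Phi_N$ and $E_{\rm free}[F(x)]\to\Phi_N$. With (4) and (5), we obtain
$$(1-o(1))\Lambda\le\lambda^*\le\lambda_{\rm res}\le(1+o(1))\rho\le(1+o(1))\Lambda.$$
Together with the second part of (5), this proves all three claims. ∎

This result is incompatible with [1, Proposition 3], which states that LDF is exactly optimal under threshold admission. The proof there takes for granted that LDF maximizes the mean delay $D_c$ of completed sessions. Counting stalls gives $(D+1)\lambda+P_fs_ND_c=N-s_N$, so that step is equivalent to the conclusion. Proposition 2 gives a form of optimality that does hold.

## VI. Conclusions

We found the optimal exponent of forced termination in the delay budget, and showed that LDF attains it. For long sessions, this exponent is asymptotically $N$ times that of random allocation. When shortages are also rare, the optimal constant is an explicit product, and a reserve policy attains it while terminating $N$ times fewer sessions than LDF.

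We have not determined the exact order when several group sizes tie, and the thresholds in Proposition 5 are not explicit. We also do not know whether $\lambda_{\rm LDF}/\lambda^*$ can exceed $N$ in other regimes.

## Appendix

### A. Lemmas for Propositions 1–3

The first lemma is the standard exponential martingale bound for Markov additive processes [8], with killing.

**Lemma 1.** *A trial with exponent $\theta$ has finite mean lifetime. There is $\kappa\ge1$ such that, for every initial state and every $w\ge0$,*
$$\kappa^{-1}e^{-\theta(w+1)}\le P(\text{the gain reaches at least }w)\le\kappa e^{-\theta w}.$$
*As $P_f\to0$ with $Q,c,g$ fixed, $\kappa\to1$ and $\theta/P_f\to E[c]/E[g]$, where the means are stationary.*

*Proof.* Since $Q$ is positive, the lifetime has a geometric tail. Let $h>0$ be a right Perron vector of the matrix in Definition 1, and let $G_n$ be the gain after $n$ slots. Then
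$$\mathbf 1\{\text{alive after }n\text{ slots}\}\,e^{\theta G_n}h(\omega_n)$$
is a martingale. Stop it when the trial dies or $G_n\ge w$. The stopped martingale is bounded and the overshoot is at most one. This gives the bounds with $\kappa=\max h/\min h$.

Near $v=0$, the Perron root of $\mathrm{diag}(e^v)Q$ is smooth and equals $1+E[v]+O(\|v\|^2)$. Its Perron vector tends to a constant vector as $v\to0$. The limits follow from the implicit function theorem with $v=c\log\alpha+\theta g$. ∎

**Lemma 2.** *Let $\xi_k$ be an independent exponential variable of rate $\theta_k$. In the free system, for $1\le k\le N$,*
$$P_T(Y_k\ge v)\le C\,P_T(Z_k+\xi_k\ge v),$$
*where $C$ does not depend on $T$ or $v\in\mathbb R$.*

*Proof.* We may assume $v>0$. Call slot $s$ *regular* if the same users hold the top $k$ ranks at the starts of slots $s$ and $s+1$. In a regular slot none of them completes, and $Y_k$ grows by $(1-M_s/k)^+$.

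After an irregular slot, at most $k-1$ of the top $k$ users come from the previous top $k$. The others had delay at most $X_{k+1}(s)$, counting new users as zero. Hence $Y_k(s+1)\le Z_k(s)+1$.

Suppose that $Y_k(t)\ge v$, and let $s<t$ be the last irregular slot. The $k$-trial started in slot $s+1$ on the coins of the top $k$ ranks is then alive at the start of slot $t$, with gain at least $v-Z_k(s)-1$. For fixed $s$, Lemma 1 and the bounded mean residual lifetime show that the conditional expected number of such $t$ is at most
$$Ce^{-\theta_k(v-Z_k(s))^+}.$$
The times $t$ with no earlier irregular slot contribute at most $Ce^{-\theta_kv}$, which has the same form because $Z_k(0)=0$. Summing over $s$ and dividing by $T$ proves the claim. ∎

**Lemma 3.** *The sequence $1/s_k-1/k$ is strictly increasing.*

*Proof.* Let $b_i=P(M=i)$, $t=P(M>k)$, $\bar t=1-t$ and $\mu=E[M\mid M\le k]\in(0,k)$. Since $s_{k+1}-s_k=t$, we must show that $s_ks_{k+1}>k(k+1)t$. From $s_k=\mu\bar t+kt$ we get
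$$s_ks_{k+1}-k(k+1)t=\bar t\,(\mu^2\bar t-t\Delta),\qquad\Delta=k(k+1)-(2k+1)\mu.$$
We may therefore assume $t>0$ and $\Delta>0$.

The ratio $ib_i/b_{i-1}=(J-i+1)q/p$ decreases in $i$. Let $\beta$ be its value at $i=k$. The sum $\mu\bar t=\sum_{i\le k}ib_i$ is at least $kb_k$, and also at least $\beta(\bar t-b_k)$. Thus
$$b_k\le\frac{\mu\bar t}k,\qquad\beta\le\frac{\mu k}{k-\mu},\qquad k+1-\beta\ge\frac\Delta{k-\mu}>0.$$
For $i>k$ we have $b_i\le\beta b_{i-1}/(k+1)$. Since the support is finite,
$$t<\frac{b_k\beta}{k+1-\beta}\le\frac{\mu^2\bar t}{\Delta}.\qquad∎$$

### B. Lemmas for Proposition 5

**Lemma 4.** *The relations (5) hold.*

*Proof.* Let $A=\{\tau<\infty\}$, and assume $D\ge2y$. By the renewal-reward theorem, it suffices to count terminations in one cycle.

*Step 1: $P(A)\le(1+o(1))P(\Gamma)$.* If an $N$-trial started at $\tau_j$ gains $(j-1)y$, then $A$ occurs. Lemma 1 gives
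$$P(\tau_j<\infty)\le\kappa e^{\theta jy}P(A),\qquad j\ge2.$$

On $A\setminus\Gamma$, take a user with delay $D-y$ at time $\tau$. Let $\ell$ be its delay just before its last shallow stall preceding $\tau$, with $\ell=-1$ if there was none. Only a user of minimum delay stalls in a shallow slot, so $\ell<D-2y$. Choose $j\ge3$ with $D-jy\le\ell<D-(j-1)y$. From $\tau_j$ on, this user lives through at least $D-y-\ell-1\ge(j-2)y$ deep slots.

Every user is served in full slots. Comparison with the deep trial shows that any given user lives through this many deep slots with probability at most $\kappa e^{-\eta(j-2)y}$.

There are $N$ users present at $\tau_j$. The expected number admitted later in the cycle is bounded independently of $D$ and $j$. A later user can reach delay $D-y$ only if the cycle lasts another $D-y$ slots. This has conditional probability at most some $\delta_D$, where $\delta_D\to0$ as $D\to\infty$. Hence, with $C'$ independent of $D$ and $j$,
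$$\frac{P(A\setminus\Gamma)}{P(A)}\le\sum_{j\ge3}\kappa e^{\theta jy}\Big[N\kappa e^{-\eta(j-2)y}+\min\{\delta_D,\ C'e^{-\eta(j-2)y}\}\Big].$$
The first part of the sum is $o(1)$ by (4). The second vanishes as $D\to\infty$ by dominated convergence, since $\eta>\theta$.

*Step 2: upper bounds.* Before $\tau$, LDF and the reserve policy agree with the free system and terminate nobody. A user admitted after $\tau$ can be terminated only if the cycle lasts more than $D$ further slots. Given $A$, the expected number of such terminations vanishes as $D\to\infty$.

Of the $N$ users present at $\tau$, LDF terminates at most $N$. Under the reserve policy, $N-1$ of them are protected, and each of these is terminated with probability at most $\kappa e^{-\eta y}=o(1)$. The expected numbers of terminations per cycle are thus at most $(N+o(1))P(A)$ for LDF and $(1+o(1))P(A)$ for the reserve policy.

*Step 3: lower bound for LDF.* On $\Gamma$, all delays at $\tau_2$ lie in $[D-2y,D-y]$. Let $n=\lceil3Ny/a_1\rceil$. With conditional probability $1-o(1)$, all of the following hold:

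- the next $n$ slots include more than $2Ny$ shallow slots and at most $y$ deep slots;
- the $n$ slots after those include two slots with $M_t=0$;
- nobody completes in these $2n$ slots.

The first two follow from the law of large numbers as $P_f\to0$, once $r^2\le1/(6N)$. The third fails with probability at most $2NnP_f=O(r)$.

On this event, the maximum delay grows only in deep slots until all delays first become equal. Nobody is terminated before then. Afterwards LDF keeps the delays within one of each other until the first termination, which must occur in the first $n$ slots because there are more than $2Ny$ stalls. At that point all $N$ users have delay at least $D-1$, and the two slots with $M_t=0$ terminate those who remain.

LDF therefore makes at least $(N-o(1))P(\Gamma)$ terminations per cycle in expectation. The three steps give (5). ∎

For $x\in\mathbb R_+^N$ and $v\ge0$, define the *fill* $W(x,v)=(\max(x_i,z))_i$, where $z$ is chosen so that the coordinate sum grows by $v$. The *reset* $R_i$ sets coordinate $i$ to zero. The *water-filling chain* is
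$$x^{(n+1)}=R_{I_n}W(x^{(n)},N\xi_n),$$
where the $\xi_n$ are exponential with mean one, the $I_n$ are uniform on $\{1,\dots,N\}$, and all are independent. We write $x\wedge z$ for the coordinatewise minimum.

**Lemma 5.** *For every $z\ge0$, $E[F(x^{(n)}\wedge z)]$ converges to a limit $\phi(z)$ that does not depend on the initial law. Moreover, $\phi(z)\to\Phi_N$ as $z\to\infty$.*

*Proof.* From state $x$, the next fill brings all coordinates to at least $z$ with probability
$$\exp\Big(-\frac1N\sum_i(z-x_i)^+\Big)=e^{-z}F(x\wedge z)\ge e^{-z}.$$
The truncated process $x^{(n)}\wedge z$ is a Markov chain that regenerates at these fills. Call the stretch between two of them a *$z$-excursion*, and let $m(z)$ be its mean number of resets. The renewal theorem gives the first claim, with $\phi(z)=e^z/m(z)$.

Let $U$ be the set of coordinates reset in a $z$-excursion. Write $[j]=\{1,\dots,j\}$ and $f_j(z)=P(U\subseteq[j])$. Then $f_0=0$, $f_N=1$, $f_j(0)=j/N$ and $m(0)=1$. By symmetry,
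$$E\big[|U|\,\mathbf 1\{U\subseteq[j]\}\big]=j(f_j-f_{j-1}).\tag{6}$$

A $(z+h)$-excursion is a concatenation of $z$-excursions, each independent of the past. When the water reaches level $z$ at the end of the first one, the coordinates in $U$ equal $z$ and the others are at least $z+h$. The remainder of that fill is exponential with mean $N$. A second $z$-excursion is therefore needed with conditional probability $1-e^{-|U|h/N}$, and each further one with conditional probability at most $h$. By (6) and Wald's identity,
$$\begin{aligned}
m(z+h)&=m(z)\big[1+h(1-f_{N-1})+O(h^2)\big],\\
f_j(z+h)&=f_j-h\,\tfrac jN(f_j-f_{j-1})(1-f_j)+O(h^2),
\end{aligned}$$
where the $f$'s on the right are evaluated at $z$ and the errors are uniform in $z$. Thus the $f_j$ are nonincreasing, and
$$(\log\phi)'=f_{N-1},\qquad\big(\log(1-f_j)\big)'=\frac jN(f_j-f_{j-1}),\quad1\le j<N.$$
Multiply the second equation by $N/j$, sum over $j$, and integrate:
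$$\log\phi(z)=\int_0^zf_{N-1}(w)\,dw=\sum_{j=1}^{N-1}\frac Nj\log\frac{1-f_j(z)}{1-j/N}.$$
The right side is at most $\log\Phi_N$. So the monotone function $f_{N-1}$ is integrable and tends to zero. Since $f_j\le f_{N-1}$ for $j<N$, the right side tends to $\log\Phi_N$. ∎

**Lemma 6.** *In the limit of Proposition 5, $E_{\rm free}[F(x)]\to\Phi_N$ and $\liminf E_{\rm opt}[F(x)]\ge\Phi_N$.*

*Proof.* *Step 1: one epoch.* Let $u_i$ be $\theta$ times the number of stalls at seat $i$ during the epoch, and put $\xi=\sum_iu_i/N$. Let $\zeta$ be $\theta$ times the number of deep slots in the epoch. Let $I$ be the lowest-numbered seat that completes in its last slot, and let $x'$ be the scaled delay vector at the start of the next epoch.

The following estimates are uniform in the delays and the channel state at the start of the epoch. The variable $\xi$ differs by at most $\theta$ from $\theta$ times the gain of the $N$-trial. The number of deep slots is at most the gain of a deep trial run on the coins of seat 1. By Lemma 1 and (4), $\xi$ converges in law to an exponential variable of mean one, and
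$$P(\xi\ge w+\theta)\le\kappa e^{-w},\qquad P(\zeta\ge w)\le\kappa e^{-w\eta/\theta},\qquad\eta/\theta\to\infty.\tag{7}$$

The last slot is full and contains exactly one completion with probability at least
$$\sum_{t\ge0}\alpha^{Nt}\,P(M_t\ge N)\,NP_f\alpha^{N-1},$$
where $t$ counts slots from the start of the epoch. This tends to $a_0$ as $P_f\to0$, so it is $1-o(1)$. Given this event, $I$ is uniform and independent of $(x,u)$.

Under the optimal policy, a steady-state epoch contains a termination with probability at most $\lambda^*/\nu$. This vanishes as $D\to\infty$ by Proposition 2. So in both systems $x'=R_I(x+u)$ with probability $1-o(1)$, and $x'$ has the law of $x$. Consequently, every weak limit of $(x,u,I)$ has these properties:

- $u\ge0$ and $\sum_iu_i=N\xi$, where $\xi$ is exponential with mean one and independent of $x$;
- $I$ is uniform and independent of $(x,u)$;
- $R_I(x+u)$ has the law of $x$.

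*Step 2: the free system.* Let $z=\min_i(x_i+u_i)$. A seat has minimum delay whenever it stalls in a shallow slot. Considering its last such stall, if any, gives
$$\max(x_i,z)\le x_i+u_i\le\max(x_i,z)+\theta+\zeta.\tag{8}$$
Since $x$ has a zero coordinate, we also have $z\le(1-1/N)\max_ix_i+\xi$.

Put $\gamma=1-1/(2N)$ and $H(x)=\sum_ie^{\gamma x_i}$. By (8),
$$H(x')\le1+e^{\gamma(\theta+\zeta)}\Big[\sum_{i\ne I}e^{\gamma x_i}+Ne^{\gamma\xi}H(x)^{1-1/N}\Big].$$
Condition on the starting state. By (7) and Hölder's inequality, $E[e^{\gamma(\theta+\zeta)}]\to1$ and $E[e^{\gamma(\theta+\zeta+\xi)}]$ stays bounded. Also $P(I=i)\ge1/N-o(1)$. Eventually, therefore,
$$E[H(x')\mid\text{starting state}]\le\Big(1-\frac1{4N}\Big)H(x)+C_N,$$
where $C_N$ depends only on $N$. Iterating from $x=0$ and applying Fatou's lemma bounds $E_{\rm free}[H(x)]$ uniformly along the sequence.

We have $F(x)\le H(x)^{(1-1/N)/\gamma}$, and this exponent is below one. Hence $x$ is tight and $F(x)$ is uniformly integrable. By (8), every weak limit satisfies $x+u=W(x,N\xi)$. The limiting law of $x$ is thus invariant for the water-filling chain. Lemma 5 and monotone convergence show that its $F$-mean is $\Phi_N$, which proves the first claim.

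*Step 3: the optimal policy.* Let $\mathcal T$ be the transition operator of the water-filling chain, and let $f:\mathbb R_+^N\to[0,\infty]$ be symmetric and convex. Then $\bar f(x)=\frac1N\sum_if(R_ix)$ is also symmetric and convex.

The vector $W(x,v)$ is majorized by every $x+u$ with $u\ge0$ and $\sum_iu_i=v$. Indeed, its sorted partial sums agree with those of $x$ over the unfilled coordinates and are linear afterwards. Those of $x+u$ are concave, dominate those of $x$, and have the same total as $W(x,v)$. Symmetric convex functions respect majorization [9], so
$$\bar f(W(x,v))=\min\Big\{\bar f(x+u):u\ge0,\ \sum_iu_i=v\Big\}.\tag{9}$$
The right side is convex in $x$. Hence $\mathcal Tf$ is again symmetric and convex.

If $\liminf E_{\rm opt}[F(x)]$ is infinite, there is nothing to prove. Otherwise pass to a subsequence that attains it. Along this subsequence $(x,u,I)$ is tight, so we may take a weak limit. In that limit, Step 1 and (9) give
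$$E[f(x)]=E[\bar f(x+u)]\ge E[\mathcal Tf(x)].$$
Apply this successively to $f=F,\mathcal TF,\mathcal T^2F,\dots$. For the water-filling chain started from the limiting law of $x$, we obtain
$$E[F(x)]\ge E[F(x^{(n)})]\ge E[F(x^{(n)}\wedge z)]$$
for all $n$ and $z$. Letting $n\to\infty$ and then $z\to\infty$ gives $E[F(x)]\ge\Phi_N$ by Lemma 5. Fatou's lemma completes the proof. ∎

## References

[1] F. Wang, J. Huang, and Y. Zhao, "Delay sensitive communications over cognitive radio networks," *IEEE Trans. Wireless Commun.*, 2012; arXiv:1201.3059.

[2] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, vol. 11, no. 1, 2001.

[3] L. Ying, R. Srikant, A. Eryilmaz, and G. E. Dullerud, "A large deviations analysis of scheduling in wireless networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, 2006.

[4] V. J. Venkataramanan and X. Lin, "On wireless scheduling algorithms for minimizing the queue-overflow probability," *IEEE/ACM Trans. Netw.*, vol. 18, no. 3, 2010.

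[5] I. Grosof, K. Yang, Z. Scully, and M. Harchol-Balter, "Nudge: Stochastically improving upon FCFS," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 5, no. 2, 2021.

[6] G. Yu and Z. Scully, "Strongly tail-optimal scheduling in the light-tailed M/G/1," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 8, no. 2, 2024; arXiv:2404.08826.

[7] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[8] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[9] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
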